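# Probabilistic Forwarding of Coded Packets on Dense Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source encodes $k$ data packets into $n$ coded packets, and every other node of a network forwards each new packet with probability $p$. We study the least expected number of transmissions that lets an expected fraction $1-\delta$ of the nodes decode. The network is a planar random geometric graph with unit range and node density $\lambda$, and its area is sent to infinity before the parameters are optimized. For fixed $\delta<1/2$, as $k$ and $\lambda$ tend to infinity at any relative rate, we prove that the optimal number of transmissions per unit area is
$$k\lambda_c\Big[1+(z_\delta+o(1))\sqrt{1/k+V_c/\lambda}\,\Big].$$
Here $\lambda_c$ is the critical density of continuum percolation, $z_\delta$ is a Gaussian quantile, and $V_c\in(0,\infty)$ measures the effect of the random node positions. The gain over uncoded forwarding is unbounded, and is asymptotic to $\ln k/(\pi\lambda_c)$ when $\ln k=o(\lambda)$. In the high-reliability regime, where $k\ge2$, $\ln(1/\delta)/k\to\infty$ and $\lambda$ is large enough in terms of $k$ and $\delta$, we show that the optimal $n$ is asymptotic to $\sqrt{(k-1)\log_2(1/\delta)}$.

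## I. Introduction

Nodes in an ad-hoc wireless network often have to pass a message to almost everyone while knowing nothing about the topology. Flooding does this, but in a dense network most of its transmissions are wasted. Probabilistic forwarding [4], [5] saves energy by having each node relay a new packet only with probability $p$. Its weakness is that a node must collect every packet of a long message.

Vinay Kumar, Antony and Kashyap [2] proposed to remove this weakness by coding at the source. The $k$ data packets are encoded into $n$ packets by a maximum distance separable (MDS) code, so that any $k$ of them suffice. The probability $p$ is set to the least value that gives a *near-broadcast*, in which an expected fraction $1-\delta$ of the nodes can decode. In simulations on well-connected graphs, the expected number of transmissions first falls with $n$ and then rises.

Vinay Kumar and Kashyap [1] analyzed the protocol on trees and grids. They asked for a prediction of the best $n$, and named random geometric graphs (RGGs), the standard model of a wireless network, as the eventual target. Later, with Yogeshwaran [3], they obtained large-area formulas on RGGs by ergodic theory. Their expression for the decoding probability is not computable, so they evaluated it by a heuristic that treats different packets as independent. That work does not determine the minimum energy, the size of the coding gain, or the best $n$.

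In this paper we obtain the following results for dense RGGs in the large-area limit.

1. For fixed $k$ and $\delta$, the independence heuristic becomes exact as $\lambda\to\infty$, uniformly in $n$ (Theorem IV.1).
2. For fixed $\delta<1/2$ and $k,\lambda\to\infty$, we find the optimal energy to second order (Theorem IV.2). This is the main result. It contains a term that the heuristic misses, and this term is the dominant correction when $k\gg\lambda$. The coding gain tends to infinity (Proposition IV.3).
3. For $k\ge 2$, $\ln(1/\delta)\gg k$ and $\lambda$ sufficiently large, the energy has an interior minimum in $n$, which we locate asymptotically (Theorem IV.4).

The obstacle that is absent on a grid is that all packets travel over the same random graph. A badly placed node is at a disadvantage for every packet, and a longer code does not average this out. Moreover, for long messages the best forwarding probabilities approach the percolation threshold. There a single packet arrives with vanishing probability, and that probability depends on node positions arbitrarily far away. We therefore need to control its *relative* fluctuations, uniformly up to the threshold.

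Theorem III.2 provides this control. Its closest precedents are Vanneuville's second-moment bound for arm events in critical Voronoi percolation [6], and the decorrelation bounds for lattice percolation in [8], [9]. Percolation on a thinned Poisson process was studied, for crossing events, by Ahlberg, Broman, Griffiths and Morris [7]. Spectral methods for Poisson percolation are developed in [10], [11]. Our proof uses the revealment inequality of Schramm and Steif [8] in an induction over scales.

Section II formulates the problem. Section III relates it to continuum percolation and states the fluctuation estimates. Section IV gives the results on energy. All proofs are in the Appendix.

## II. Problem Formulation

Let $\Phi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^2$, and let $\Gamma_m=[-m/2,m/2]^2$. The nodes are the points of $\Phi\cap\Gamma_m$, together with a source at the origin $\mathbf 0$. Two nodes are neighbours if their Euclidean distance is at most $1$. Links are noiseless.

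The source transmits all $n$ coded packets. When another node first receives a packet, it transmits that packet to all its neighbours with probability $p$. These decisions are independent across nodes and packets, and later copies of a packet are ignored. Sending one packet to all neighbours counts as one transmission.

Let $R^m_{k,n}$ be the number of nodes that receive at least $k$ packets, and let $T^m_n$ be the total number of transmissions. Define
$$\rho_{k,n}(p)=\lim_{m\to\infty}\frac{\mathbb E[R^m_{k,n}]}{\lambda m^2},\qquad T_n(p)=\lim_{m\to\infty}\frac{\mathbb E[T^m_n]}{m^2}.$$
As in [3], the expectations are over both the graph and the protocol. As in [1], we count decoding nodes as a fraction of all nodes. For $\delta\in(0,1)$, put
$$p_{k,n,\delta}=\inf\{p:\rho_{k,n}(p)\ge1-\delta\},\qquad \tau_{k,n,\delta}=T_n(p_{k,n,\delta}),\qquad \tau^*_{k,\delta}=\inf_{n\ge k}\tau_{k,n,\delta}.$$
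Thus $\tau_{k,n,\delta}$ is the energy per unit area of a near-broadcast. These quantities also depend on $\lambda$. The limit in $m$ is always taken first.

**Lemma II.1.** *Both limits exist and are continuous and non-decreasing in $p$, and $\rho_{k,n}(p)$ is non-decreasing in $n$. If $\lambda$ is large enough in terms of $\delta$, then $\rho_{k,n}(p_{k,n,\delta})=1-\delta$ for all $n\ge k\ge1$.*

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line.

## III. Random Geometric Graphs

### A. Continuum percolation on $\mathbb R^2$

For a point set $\eta$, let $O(\eta)$ be the union of the closed discs of radius $1/2$ centred at its points. This set is called *occupied*, and its complement *vacant*. The components of $O(\eta)$ correspond to those of the unit-range graph on $\eta$.

Let $\eta$ be a Poisson process of intensity $\mu$. Let $A$ be the event that the component of $\mathbf 0$ in $O(\eta\cup\{\mathbf 0\})$ is unbounded, and set
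$$\theta(\mu)=\mathbb P(A),\qquad \lambda_c=\inf\{\mu:\theta(\mu)>0\}.$$
Simulations give $\lambda_c\approx1.436$ [19]. We use the Harris–FKG inequality [13] and the following known facts.

* **(F1)** [12, Theorems 1.1 and 1.3] Fix an aspect ratio. The probability of an occupied lengthwise crossing of a rectangle of that shape and of width $r\ge1$ is bounded below, uniformly in $r$ and in $\mu\ge\lambda_c$. For $\mu>\lambda_c$ it tends to $1$ as $r\to\infty$. At $\mu=\lambda_c$, the probability of an occupied path from the origin to distance $r$ is at most $Cr^{-c}$. In particular, $\theta(\lambda_c)=0$.
* **(F2)** [13], [14] The function $\theta$ is continuous. At $\lambda_c$ this uses (F1).
* **(F3)** [15] As $\mu\to\infty$, $1-\theta(\mu)=(1+o(1))e^{-\pi\mu}$.
* **(F4)** [13], [16] We have $\pi\lambda_c>2$. Also, $\theta(\mu)$ is at most the survival probability of a branching process with Poisson$(\pi\mu)$ offspring. Equivalently, $-\ln(1-\theta(\mu))\le\pi\mu\,\theta(\mu)$.
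* **(F5)** [17] For $\lambda_c\le\mu\le\lambda_c+1$, $\theta(\mu)\ge c(\mu-\lambda_c)$.

### B. Relating continuum percolation to probabilistic forwarding

Let every node decide in advance which packets it is willing to forward. For a given packet, the willing nodes form a $p$-thinning $\eta$ of $\Phi$. This is a Poisson process of intensity
$$\mu=\lambda p.$$
The thinnings for different packets are independent *given* $\Phi$. Define
$$H=\mathbb P(A\mid\Phi),$$
so that $\mathbb E[H]=\theta(\mu)$, and let $H'$ be an independent copy of $H$. The two copies describe the surroundings of the source and of a distant receiver.

**Proposition III.1.** *For all $\lambda$, $p$ and $n\ge k$,*
$$\rho_{k,n}(p)=\mathbb P\big(\mathrm{Bin}(n,HH')\ge k\big),\qquad T_n(p)=n\mu\,\theta(\mu)^2. \tag{1}$$

This is essentially a reformulation of the limit theorems of [3]. We include a short proof to keep the paper self-contained. Treating the packets as independent amounts to replacing $HH'$ by its mean $\theta(\mu)^2$.

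### C. Fluctuations due to the node positions

The trivial bound $\mathbb E[H^2]\le\theta(\mu)$ says nothing useful about $H/\theta(\mu)$ as $\mu\downarrow\lambda_c$. The next theorem gives the correct order.

**Theorem III.2.** *For every $p_0<1$ there is a constant $C$ such that*
$$\mathbb E[H^2]\le C\,\theta(\lambda p)^2\qquad\text{whenever }p\le p_0\text{ and }\lambda p>\lambda_c.$$

To identify the fluctuations, define for $\mu>\lambda_c$
$$g_\mu(x)=\frac{\mathbb P(\eta\cup\{x\}\in A)}{\theta(\mu)}-1,\qquad V(\mu)=2\mu^2\int_{\mathbb R^2}g_\mu(x)^2\,dx,\qquad V_c=\liminf_{\mu\downarrow\lambda_c}V(\mu). \tag{2}$$
The number $g_\mu(x)$ is the relative benefit of one extra forwarder at $x$.

**Proposition III.3.** *Fix $\bar\mu>\lambda_c$.*

*(a) On $(\lambda_c,\bar\mu]$, the function $V$ is bounded away from $0$ and $\infty$. In particular, $0<V_c<\infty$.*

*(b) If $\lambda\to\infty$ while $\mu=\lambda p$ varies arbitrarily in $(\lambda_c,\bar\mu]$, then*
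$$\sqrt{\frac{\lambda}{V(\mu)}}\left(\frac{HH'}{\theta(\mu)^2}-1\right)$$
*converges in distribution to a standard Gaussian.*

The proof also shows that $\theta$ is strictly increasing on $[\lambda_c,\infty)$.

## IV. The Energy of a Near-Broadcast

### A. A fixed number of data packets

**Theorem IV.1.** *Fix $k\ge1$ and $\delta\in(0,1)$. Define $q_n$ by $\mathbb P(\mathrm{Bin}(n,q_n)\ge k)=1-\delta$, and define $\mu_n$ by $\theta(\mu_n)^2=q_n$. Then*
$$\lim_{\lambda\to\infty}\ \sup_{n\ge k}\ \big|\tau_{k,n,\delta}-nq_n\mu_n\big|=0.$$

In the dense limit, the whole curve $n\mapsto\tau_{k,n,\delta}$, including its infimum, can therefore be computed from the single function $\theta$.

### B. Long messages

Let $z_\delta$ be the $(1-\delta)$-quantile of the standard Gaussian, and put $\varepsilon=\sqrt{1/k+1/\lambda}$. The following is our main result.

**Theorem IV.2.** *Fix $\delta\in(0,1/2)$, and let $k,\lambda\to\infty$ at any relative rate.*

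*(a) Fix $\kappa>1$. Uniformly over $n\ge\kappa k$, the density $\mu=\lambda p_{k,n,\delta}$ satisfies $\theta(\mu)^2=(1+o(1))k/n$, and*
$$\tau_{k,n,\delta}=k\mu\left[1+(z_\delta+o(1))\sqrt{\frac{1-k/n}{k}+\frac{V(\mu)}{\lambda}}\,\right]. \tag{3}$$

*(b) The optimal energy is*
$$\tau^*_{k,\delta}=k\lambda_c\left[1+(z_\delta+o(1))\sqrt{\frac1k+\frac{V_c}{\lambda}}\,\right]. \tag{4}$$

*(c) Every $n\ge k\min(k,\lambda)$ gives $\tau_{k,n,\delta}=k\lambda_c(1+O(\varepsilon))$. Conversely, this performance requires $n\ge ck\min(k,\lambda)^{\zeta}$, where $\zeta>0$ is an absolute constant.*

Equation (3) shows what coding trades. To first order, the energy per data packet is the density $\mu$ of willing forwarders, and lowering the code rate drives $\mu$ down to $\lambda_c$. The square root is a safety margin against two kinds of randomness. Its first term comes from the forwarding decisions and its second from the node positions.

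The form of (4) resembles the normal approximation in channel coding [20], but the blocklength reduces only one of the two terms. Once $k$ exceeds the mean degree $\pi\lambda$, longer messages do not change the order of the relative excess energy.

For comparison, consider forwarding without coding, which is the case $n=k$.

**Proposition IV.3.** *Fix $\delta\in(0,1/2)$ and let $k,\lambda\to\infty$. Then*
$$\tau_{k,k,\delta}\ge(1-o(1))\,k\lambda\big(1-k^{-1/(\pi\lambda)}\big),$$
*so that $\tau_{k,k,\delta}/\tau^*_{k,\delta}\ge c\min(\ln k,\lambda)$. If $\ln k=o(\lambda)$, then*
$$\frac{\tau_{k,k,\delta}}{\tau^*_{k,\delta}}=(1+o(1))\,\frac{\ln k}{\pi\lambda_c}.$$

On the square grid, by contrast, the gain is bounded, since a transmission reaches at most four nodes.

### C. High reliability

When $\delta$ is very small, the best operating point is far from criticality, and the optimal $n$ has an explicit form. Put
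$$L=\ln(1/\delta),\qquad n_0=\sqrt{(k-1)\log_2(1/\delta)}.$$

**Theorem IV.4.** *There is a function $\lambda_0(k,\delta)$ with the following property. Let $k\ge2$ and $\delta$ vary so that $L/k\to\infty$, and let $\lambda\ge\lambda_0(k,\delta)$. Then the infimum defining $\tau^*_{k,\delta}$ is eventually attained, every minimizing $n$ equals $(1+o(1))n_0$, and*
$$\pi\tau^*_{k,\delta}=L+(2+o(1))\,n_0\ln2. \tag{5}$$
*Moreover, $\pi\tau_{k,k,\delta}\ge(1-\delta)kL$ and $\liminf_{n\to\infty}\pi\tau_{k,n,\delta}\ge\pi\lambda_cL$.*

Since $n_0=o(L)$, both ends of the curve exceed its minimum by a factor of at least $2-o(1)$. In this regime, then, the energy provably falls and later rises with $n$, as it does in the simulations of [2], [3].

Some questions remain open. For fixed $\delta$ and large $k$, we do not decide whether the infimum in (4) is attained at a finite $n$. We do not prove that the lower limit in (2) is a limit. Finally, the results of this section are asymptotic, and give no numerical guarantee at the moderate densities simulated in [3].

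## Appendix

Write $\|x\|$ for the maximum norm and $|x|$ for the Euclidean norm on $\mathbb R^2$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For an integer $r\ge2$, let $\Lambda_r=[-r,r)^2$. Let $A_r$ be the event that $O(\eta\cup\{\mathbf 0\})$ contains a path from $\mathbf 0$ to $\{\|x\|=r-1\}$. This event is determined by $\eta\cap\Lambda_r$, and $A_r\downarrow A$. Put $\theta_r=\mathbb P(A_r)$ and $H_r=\mathbb P(A_r\mid\Phi)$. We often write $\theta$ for $\theta(\mu)$.

### A. Proofs of Proposition III.1 and Lemma II.1

*Proof of Proposition III.1.* Fix $y\ne\mathbf 0$ in the interior of $\Gamma_1$, and add a node at $x=my$. Let $E_m$ be the event that $\mathbf 0$ and $x$ are joined by a path whose intermediate nodes lie in $\eta\cap\Gamma_m$. This is the event that $x$ receives the packet corresponding to $\eta$. Let $A^x$ and $A_r^x$ be the translates of $A$ and $A_r$ to $x$. We claim that
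$$\mathbb P\big(E_m\,\triangle\,(A\cap A^x)\big)\to0. \tag{6}$$

For fixed $r$ and large $m$, we have $E_m\subset A_r\cap A^x_r$. Since $\theta_r\downarrow\theta$, it follows that $\mathbb P(E_m\setminus(A\cap A^x))\to0$. This proves (6) if $\mu\le\lambda_c$.

Suppose that $\mu>\lambda_c$, and choose $h>0$ small in terms of $y$. By (F1) and rotation invariance, with probability tending to $1$ the set $O(\eta)$ contains

* a circuit in each of the square annuli of radii $2hm$ and $4hm$ about $\mathbf 0$ and about $x$, and
* a lengthwise crossing of the rectangle of width $hm$ whose axis is the segment from $\mathbf 0$ to $x$.

The crossing meets both circuits. On $A\cap A^x$, each of $\mathbf 0$ and $x$ is joined to its circuit from the inside. All these paths stay at distance more than $1$ from the boundary of $\Gamma_m$, so $E_m$ occurs. This proves (6).

Apply (6) to each of the $n$ packets. Replacing $A$ and $A^x$ by $A_r$ and $A_r^x$ changes probabilities by at most $2n(\theta_r-\theta)$. For large $m$ the boxes $\Lambda_r$ and $x+\Lambda_r$ are disjoint. The number of packets for which $A_r\cap A_r^x$ holds then has law $\mathrm{Bin}(n,H_rH_r')$, where $H_r'$ is an independent copy of $H_r$.

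Let $m\to\infty$ and then $r\to\infty$. The number of packets received at $x$ converges in law to $\mathrm{Bin}(n,HH')$, and the expected number transmitted by $x$ converges to $np\theta^2$. The Mecke formula [18] and dominated convergence in $y$ give (1). ∎

*Proof of Lemma II.1.* Monotonicity follows from (1). For $p<p'$, a monotone coupling of the thinnings gives
$$0\le\rho_{k,n}(p')-\rho_{k,n}(p)\le2n\big(\theta(\lambda p')-\theta(\lambda p)\big),$$
so continuity follows from (F2). Finally, $\rho_{k,n}(p)=0$ for $\lambda p\le\lambda_c$, and $\rho_{k,n}(1)=\theta(\lambda)^2$. So whenever $\theta(\lambda)^2\ge1-\delta$, we have $\rho_{k,n}(p_{k,n,\delta})=1-\delta$ and $\lambda p_{k,n,\delta}>\lambda_c$. ∎

### B. Orthogonal decompositions

*Chaos expansion.* For a square-integrable function $f$ of $\eta$, let $D_xf=f(\eta\cup\{x\})-f(\eta)$. By [18, Ch. 18], $f$ is an orthogonal sum of components of orders $j=0,1,2,\dots$, whose squared norms are
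$$w_j(f)=\frac{\mu^j}{j!}\int\big(\mathbb E[D_{x_1}\cdots D_{x_j}f]\big)^2\,dx_1\cdots dx_j.$$
The component of order $1$ is the compensated Poisson integral of $x\mapsto\mathbb E[D_xf]$.

Write $Kf=\mathbb E[f\mid\Phi]$. A point added to $\Phi$ enters $\eta$ with probability $p$, so $D_xKf=pKD_xf$. The component of order $j$ of $Kf$, taken with respect to $\Phi$, therefore has squared norm $(\lambda p^2/\mu)^jw_j(f)=p^jw_j(f)$. Hence
$$\|Kf\|_2^2=\sum_{j\ge0}p^j\,w_j(f). \tag{7}$$
In particular, $\|Kf\|_2^2\le p\|f\|_2^2$ when $\mathbb E[f]=0$.

*Hoeffding decomposition.* A square-integrable function $G$ of finitely many independent variables $(X_u)$ has a unique orthogonal decomposition $G=\sum_UG_U$. Here $G_U$ depends only on $(X_u)_{u\in U}$, and has mean zero in each of these variables separately. We apply this with $u$ ranging over the unit *cells* $[i,i+1)\times[j,j+1)$, $i,j\in\mathbb Z$, and with $X_u=\eta\cap u$. A union of cells is identified with the set of its cells.

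The next lemma is a local form of the Schramm–Steif inequality. The proof is theirs [8].

**Lemma A.1.** *Suppose that $|G|\le B$, and that $G$ is determined by an algorithm that queries the variables one at a time. Suppose that each variable in a set $W$ is queried with probability at most $\omega$. Then, for every $\ell\ge1$,*
$$\sum_{U\subset W,\ |U|=\ell}\|G_U\|_2^2\le\ell\,\omega B^2.$$

*Proof.* Let $g$ be the sum of the components $G_U$ in question. Let $J$ be the set of queried variables, and $\mathcal F$ the $\sigma$-field generated by the run of the algorithm. Given $\mathcal F$, the variables outside $J$ keep their product law.

Decompose $g$ as a function of these remaining variables. Its constant term is $\mathbb E[g\mid\mathcal F]$. Its components indexed by sets of size $\ell$ are exactly the $G_U$ with $U\cap J=\emptyset$. Therefore
$$\mathbb E[g\mid\mathcal F]^2\le\mathbb E[g^2\mid\mathcal F]-\sum_{U\cap J=\emptyset}\|G_U\|_2^2,$$
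where the sum is over the sets that make up $g$. Taking expectations gives
$$\|\mathbb E[g\mid\mathcal F]\|_2^2\le\sum_U\mathbb P(U\cap J\neq\emptyset)\,\|G_U\|_2^2\le\ell\omega\|g\|_2^2.$$
Since $G$ is $\mathcal F$-measurable,
$$\|g\|_2^2=\mathbb E[Gg]=\mathbb E\big[G\,\mathbb E[g\mid\mathcal F]\big]\le B\sqrt{\ell\omega}\,\|g\|_2.\qquad∎$$

### C. Proof of Theorem III.2

All constants in this proof are uniform in $\mu\ge\lambda_c$ and $p\le p_0$. The radii $r$ and $R$ are powers of two. We will show that
$$\nu(R):=\mathbb E[H_R^2]/\theta_R^2$$
is bounded. The theorem follows on letting $R\to\infty$.

*Step 1: Two consequences of (F1).* Let $B_{t,R}$ be the event that $O(\eta)$ contains a path in $\{t+1\le\|x\|\le R-1\}$ that joins the two boundary squares. It is determined by $\eta\setminus\Lambda_t$, and it contains $A_R$. For $r\ge8$ and $R\ge4r$, put $b=\mathbb P(B_{8r,R})$ if $R\ge32r$, and $b=1$ otherwise. Then
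$$\theta_r\,b\le C\theta_R. \tag{8}$$
Indeed, with probability at least $c$ there are occupied circuits in $\{r/4\le\|x\|\le r/2\}$ and in $\{9r\le\|x\|\le18r\}$, together with an occupied path from $\{\|x\|=r/4\}$ to $\{\|x\|=32r\}$. Combined with $A_r$, and with $B_{8r,R}$ if $R\ge32r$, these imply $A_R$. The FKG inequality gives (8).

Next, an occupied circuit blocks every vacant path across its annulus. Using well-separated dyadic annuli, we obtain $\alpha>0$ such that, for every cell $u$ and every $t\ge1$,
$$\mathbb P(\text{a vacant path runs from within distance }1\text{ of }u\text{ to distance }t\text{ from }u)\le Ct^{-\alpha}. \tag{9}$$
Put $\gamma=\alpha/(4+\alpha)$.

*Step 2: Decomposition by scale.* Let $f=\mathbf 1_{A_R}=\sum_Sf_S$, where $S\subset\Lambda_R$. The operator $K$ acts cell by cell and preserves the mean in each cell. The functions $Kf_S$ are therefore orthogonal, and
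$$\mathbb E[H_R^2]=\sum_S\|Kf_S\|_2^2.$$

Fix a sufficiently large power of two $r_0$. If $R\le2r_0$, then $\theta_R\ge c$ and so $\nu(R)\le C$. Assume from now on that $R\ge4r_0$. The sets $S\subset\Lambda_{2r_0}$ contribute at most
$$\|\mathbb E[f\mid\eta\cap\Lambda_{2r_0}]\|_2^2\le\mathbb P(B_{2r_0,R})^2\le C\theta_R^2.$$
The last inequality is FKG, applied with the event that $O(\eta)$ covers $\{\|x\|\le2r_0+1\}$.

Every other $S$ satisfies $S\subset\Lambda_{4r}$ and $S\not\subset\Lambda_{2r}$ for exactly one $r\in[r_0,R/4]$. Let $\Sigma_r$ be the contribution of these sets. We will prove that
$$\Sigma_r\le Cr^{-\gamma}\,\nu(r)\,\theta_R^2. \tag{10}$$
This gives $\nu(R)\le C+C\sum_{r_0\le r\le R/4}r^{-\gamma}\nu(r)$. By induction,
$$\nu(R)\le C\prod_{j\ge0}(1+C2^{-\gamma j})<\infty,$$
as required. It remains to prove (10).

*Step 3: Conditioning on the inner nodes.* Let $F=\mathbb E[f\mid\eta\cap\Lambda_{8r}]$. Then $F_S=f_S$ for $S\subset\Lambda_{4r}$, and $0\le F\le b\,\mathbf 1_{A_r}$. Let $K_{\rm in}$ apply $K$ to the cells of $\Lambda_r$ only, and put
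$$G=K_{\rm in}F=\mathbb E[F\mid\Phi\cap\Lambda_r,\ \eta\setminus\Lambda_r].$$
Then
$$0\le G\le bH_r. \tag{11}$$

For fixed $\Phi\cap\Lambda_r$, decompose $G=\sum_UG_U$ over the cells of $\Lambda_{8r}\setminus\Lambda_r$. We have $G_U=\sum_{S_0\subset\Lambda_r}K_{\rm in}F_{S_0\cup U}$, and these summands are orthogonal when $\Phi\cap\Lambda_r$ is random. By (7), applying $K$ to a cell of $U$ multiplies the squared norm of each summand by at most $p$. Hence
$$\Sigma_r\le\mathbb E\sum_{U\in\mathcal U}p^{|U|}\|G_U\|_2^2,\qquad\mathcal U=\{U\subset\Lambda_{4r}\setminus\Lambda_r:\ U\not\subset\Lambda_{2r}\}. \tag{12}$$
Here and in the rest of the proof, norms are taken with $\Phi\cap\Lambda_r$ fixed. The outer expectation is over $\Phi\cap\Lambda_r$.

Put $M=\lfloor r^\gamma\rfloor$ and $s=\lfloor r/(2M+1)\rfloor$. We take $r_0$ large enough that $s\ge4$. By (11), the sets with $|U|>M$ contribute at most $p_0^Mb^2H_r^2$ to the inner sum in (12).

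*Step 4: A cut that avoids a small set.* For $0\le i\le2M$, put $t_i=r+is$. Consider the layer $\Lambda_{t_i+s}\setminus\Lambda_{t_i}$ and the strip $\mathbb R\times[is,(i+1)s)$. The layers are disjoint and lie in $\Lambda_{2r}$, and the strips are disjoint. Let $W_i$ be the set of cells of $\Lambda_{4r}\setminus\Lambda_{t_i+s}$ that lie outside the $i$th strip.

A cell meets at most one layer and one strip. So if $U\in\mathcal U$ and $|U|\le M$, there is an $i$ such that $U$ avoids both the $i$th layer and the $i$th strip. For this $i$,
$$\emptyset\ne U\setminus\Lambda_{t_i}\subset W_i. \tag{13}$$

*Step 5: An algorithm that determines $G$.* Fix $i$. Put $\mathcal A=\Lambda_{8r}\setminus\Lambda_{t_i}$ and
$$Z=\{\|x\|\le t_i+1\}\ \cup\ \{\|x\|\ge8r-1\}\ \cup\ \big(\mathbb R\times\{(i+\tfrac12)s\}\big).$$
The set $Z$ is connected and unbounded, and contains $\mathbf 0$. Every cell of $W_i$ is at distance at least $s/2$ from it. Let $\mathcal V$ be the union of the components of $\mathbb R^2\setminus O(\eta\cap\mathcal A)$ that meet $Z$.

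The event $A_R$ fails exactly when some closed curve in $\{\|x\|<R-1\}\setminus O(\eta\cup\{\mathbf 0\})$ winds around $\mathbf 0$. Any such curve meets $Z$, and so lies in $\mathcal V$. Thus $f$ depends on $\eta\cap\mathcal A$ only through $\mathcal V$. The same holds for $G$, which is obtained from $f$ by averaging over variables outside $\mathcal A$.

We find $\mathcal V$ as follows. First query the cells of $\mathcal A$ within distance $1$ of $Z$. Call a point *known* if all cells of $\mathcal A$ within distance $1/2$ of it have been queried. Call it *reached* if it is joined to $Z$ by a path of known points lying outside $O(\eta\cap\mathcal A)$. Keep querying cells of $\mathcal A$ within distance $1$ of a reached point until none is left. At termination, every point within distance $1/2$ of a reached point is known. The reached points therefore form exactly $\mathcal V$.

A cell of $W_i$ is queried only if a path outside $O(\eta\cap\mathcal A)$ runs from within distance $1$ of that cell to $Z$. Off $Z$, the sets $O(\eta\cap\mathcal A)$ and $O(\eta)$ coincide. By (9), the cell is queried with probability at most $Cs^{-\alpha}$. The algorithm uses only $\eta\cap\mathcal A$, so this bound is unaffected by conditioning inside $\Lambda_{t_i}$.

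*Step 6: Conclusion.* Fix also $\eta\cap(\Lambda_{t_i}\setminus\Lambda_r)$. Apply Lemma A.1 to $G$ as a function of the cells of $\mathcal A$, with $W=W_i$, $B=bH_r$ and $\ell=1,\dots,M$. Then average over $\eta\cap(\Lambda_{t_i}\setminus\Lambda_r)$. By orthogonality, the average squared norm of the component indexed by $U'\subset\mathcal A$ is $\sum_{U:\,U\cap\mathcal A=U'}\|G_U\|_2^2$. So the sets $U$ with $|U|\le M$ that satisfy (13) have
$$\sum_U\|G_U\|_2^2\le CM^2s^{-\alpha}b^2H_r^2.$$

Sum over $i$ and substitute in (12). This gives
$$\Sigma_r\le\big(p_0^M+CM^3s^{-\alpha}\big)\,b^2\,\mathbb E[H_r^2]\le Cr^{-\gamma}\,b^2\theta_r^2\,\nu(r),$$
because $3\gamma-\alpha(1-\gamma)=-\gamma$. Now (8) gives (10). ∎

### D. Proof of Proposition III.3

(a) Let $w_j=w_j(\mathbf 1_A)$, which depends only on $\mu$. Apply Theorem III.2 with $p=1/2$ and node density $2\mu$. By (7),
$$\sum_{j\ge0}2^{-j}w_j\le C\theta^2. \tag{14}$$
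Since $w_1=\mu\theta^2\int g_\mu^2$, we get $V(\mu)\le C\mu$.

For the lower bound, let $\eta'$ be the part of $\eta$ outside the closed unit disc. Let $E_1$ be the event that the graph on $\eta'$ has an infinite component with a vertex in $\{|y|\le2\}$. Then $A\subset E_1$. Let $E_2$ be the event that $\eta'$ meets every square of the grid $\frac1{10}\mathbb Z^2$ that lies in $\{1<|y|<3\}$. By FKG, $\mathbb P(E_1\cap E_2)\ge c\theta$.

On $E_2$, the points in these squares form a connected graph, and every $y$ with $1/2\le|y|\le2$ is within distance $1$ of one of them. Suppose that $E_1\cap E_2$ holds and that $\eta$ has no point in the unit disc. The latter event is independent of the former. Then $A$ fails, but it holds once any $x$ with $1/2\le|x|\le1$ is added. Hence $g_\mu(x)\ge ce^{-\pi\mu}$ on this annulus, which bounds $V$ from below.

Raising $\mu$ amounts to adding an independent Poisson process, which meets this annulus with positive probability. The same construction therefore shows that $\theta$ is strictly increasing on $[\lambda_c,\infty)$.

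(b) If $\eta\cup\{x\}\in A$ and $O(\eta)$ covers the disc of $x$, then $\eta\in A$. By FKG it follows that $0\le g_\mu\le C$.

For $p\le1/2$, (14) gives $\sum_{j\ge2}p^jw_j\le Cp^2\theta^2$. The component of order $1$ of $H$ is $p\theta I(g_\mu)$, where $I$ denotes the compensated integral with respect to $\Phi$. Since $p=\mu/\lambda$,
$$\sqrt\lambda\,(H/\theta-1)=\mu\lambda^{-1/2}I(g_\mu)+\Delta,\qquad\|\Delta\|_2\le C\lambda^{-1/2}.$$
The logarithm of the characteristic function of the first term on the right is
$$\lambda\int\Big(e^{it\mu g_\mu/\sqrt\lambda}-1-\frac{it\mu g_\mu}{\sqrt\lambda}\Big)\,dx=-\frac{t^2V(\mu)}4+O\Big(\frac{|t|^3}{\sqrt\lambda}\Big),$$
because $\int g_\mu^3\le C\int g_\mu^2\le C$. So $\sqrt{2\lambda/V(\mu)}\,(H/\theta-1)$ converges to a standard Gaussian. The same holds, independently, for $H'$. The product $(H/\theta-1)(H'/\theta-1)$ is of order $1/\lambda$ in probability, and (b) follows. ∎

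### E. Derivations of the results on energy

*Proof of Theorem IV.1.* It suffices to consider sequences with $\lambda\to\infty$ along which $n$ is constant or tends to infinity.

Suppose that $n$ is constant. For each $\mu>\lambda_c$, Proposition III.3 gives $\rho_{k,n}(\mu/\lambda)\to\mathbb P(\mathrm{Bin}(n,\theta(\mu)^2)\ge k)$. The limit is strictly increasing in $\mu$. Hence $\lambda p_{k,n,\delta}\to\mu_n$, and (1) gives the claim.

Suppose that $n\to\infty$. Define $t_*$ by $\mathbb P(\mathrm{Poi}(t_*)\ge k)=1-\delta$. For fixed $t>0$, choose $\mu$ with $n\theta(\mu)^2=t$. By Proposition III.3, $nHH'\to t$ in probability, so $\rho_{k,n}(\mu/\lambda)\to\mathbb P(\mathrm{Poi}(t)\ge k)$. Taking $t$ on either side of $t_*$ shows that $n\theta(\lambda p_{k,n,\delta})^2\to t_*$. It follows that $\lambda p_{k,n,\delta}\to\lambda_c$ and $\tau_{k,n,\delta}\to\lambda_ct_*$. Likewise $nq_n\mu_n\to\lambda_ct_*$. ∎

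*Proof of Theorem IV.2.* Fix $\bar\mu>\lambda_c$. For $\mu\in(\lambda_c,\bar\mu]$, put
$$q=\theta(\mu)^2,\qquad\sigma^2=\frac{1-q}k+\frac{V(\mu)}\lambda.$$
Since $q\le\theta(\bar\mu)^2<1$, Proposition III.3(a) gives $c\varepsilon\le\sigma\le C\varepsilon$. Let $\mathcal N$ be the standard Gaussian distribution function. We first show that, for fixed $w\in\mathbb R$ and with $\mu$ varying arbitrarily in $(\lambda_c,\bar\mu]$,
$$nq=k\big(1+(w+o(1))\sigma\big)\quad\Longrightarrow\quad\rho_{k,n}(\mu/\lambda)\to\mathcal N(w). \tag{15}$$

Let $Y=HH'/q$, and let $X\sim\mathrm{Bin}(n,qY)$ given $Y$. Put
$$\xi_1=\frac{X-nqY}{\sqrt{nq(1-q)}},\qquad\xi_2=\sqrt{\frac\lambda{V(\mu)}}\,(Y-1).$$
By Proposition III.3, $\xi_2$ is asymptotically standard Gaussian, and $Y\to1$ in probability. The conditional variance $nqY(1-qY)$ of $X$ is thus asymptotic, in probability, to $nq(1-q)$, which tends to infinity. Apply the Berry–Esseen theorem conditionally on $Y$. It shows that $(\xi_1,\xi_2)$ converges to a pair of independent standard Gaussians. Now
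$$\frac X{nq}-1=\sqrt{\frac{1-q}{nq}}\;\xi_1+\sqrt{\frac{V(\mu)}\lambda}\;\xi_2,$$
so $\sigma^{-1}(X/(nq)-1)$ is asymptotically standard Gaussian. Since $\sigma^{-1}(k/(nq)-1)\to-w$, this proves (15).

Now suppose that $\mu=\lambda p_{k,n,\delta}\le\bar\mu$, so that $\rho_{k,n}(\mu/\lambda)=1-\delta$. For fixed $h>0$, apply (15) to the integers $\lceil k(1+(z_\delta\pm h)\sigma)/q\rceil$. Rounding is harmless because $k\sigma\to\infty$. By monotonicity in $n$, our $n$ eventually lies between these two integers. Hence, uniformly over all $n$ with $\lambda p_{k,n,\delta}\le\bar\mu$,
$$nq=k\big(1+(z_\delta+o(1))\sigma\big),\qquad\tau_{k,n,\delta}=k\mu\big(1+(z_\delta+o(1))\sigma\big). \tag{16}$$

(a) Choose $\bar\mu$ with $\theta(\bar\mu)^2>1/\kappa$. By (15) and monotonicity in $n$, we have $\rho_{k,n}(\bar\mu/\lambda)\to1$ uniformly over $n\ge\kappa k$. So (16) applies to all these $n$. It gives $q=(1+o(1))k/n$, and hence (3).

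(b) For the upper bound, choose $\mu\in(\lambda_c,\lambda_c+\varepsilon^2]$ with $V(\mu)\le V_c+\varepsilon$. Take $n=\lceil k(1+(z_\delta+h)\sigma)/q\rceil$, with $h>0$ fixed. By (15), eventually $p_{k,n,\delta}\le\mu/\lambda$. Therefore
$$\tau^*_{k,\delta}\le n\mu q\le k\lambda_c\Big[1+(z_\delta+h+o(1))\sqrt{1/k+V_c/\lambda}\,\Big],$$
and $h$ is arbitrary.

For the lower bound, we need only consider those $n$ for which $\tau_{k,n,\delta}\le k\lambda_c(1+C\varepsilon)$. Put $\mu=\lambda p_{k,n,\delta}$. Markov's inequality in (1) gives
$$nq\ge(1-\delta)k\ge k/2. \tag{17}$$
Thus $\tau_{k,n,\delta}\ge k\mu/2$, and so eventually $\mu\le3\lambda_c$. Hence (16) applies. Since $z_\delta>0$, it gives $\tau_{k,n,\delta}\ge k\mu$, and therefore
$$\mu-\lambda_c=O(\varepsilon). \tag{18}$$
Consequently $q\to0$ and $V(\mu)\ge V_c-o(1)$. Substituting these and $\mu>\lambda_c$ in (16) completes the proof of (4).

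(c) If $n\ge k\min(k,\lambda)$, part (a) gives $\theta(\mu)=O(\varepsilon)$. By (F5), $\mu-\lambda_c=O(\varepsilon)$, and (3) gives the first assertion.

For the converse, couple the processes of intensities $\lambda_c$ and $\mu$ in $\Lambda_r$. Using (F1), we get
$$\theta(\mu)\le\theta_r(\lambda_c)+4r^2(\mu-\lambda_c)\le Cr^{-c}+4r^2(\mu-\lambda_c).$$
The extra disc at the origin costs only a constant factor here, by FKG. Optimizing over $r$ gives $\theta(\mu)\le C(\mu-\lambda_c)^\zeta$ for some $\zeta>0$. By (17) and (18),
$$n\ge\frac{k}{2\theta(\mu)^2}\ge ck\varepsilon^{-2\zeta}\ge ck\min(k,\lambda)^\zeta.\qquad∎$$

*Proof of Proposition IV.3.* Let $p=p_{k,k,\delta}$. By (1), $(\mathbb E[H^k])^2=1-\delta>1/2$. With probability tending to $1$, the source has at most $d=\pi\lambda+\lambda^{2/3}$ neighbours, and then $H\le1-(1-p)^d$. Hence
$$2^{-1/2}\le\mathbb E[H^k]\le\exp\big(-k(1-p)^d\big)+o(1).$$
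So eventually $k(1-p)^d\le1$, which gives
$$p\ge1-k^{-1/d}=(1-o(1))\big(1-k^{-1/(\pi\lambda)}\big).$$
In particular $\lambda p\ge c\min(\ln k,\lambda)\to\infty$, so $\theta(\lambda p)\to1$. The lower bound follows from (1).

If $\ln k=o(\lambda)$, take $\mu=\pi^{-1}\ln(3k/\delta)$, which is eventually less than $\lambda$. By (F3) and the union bound, $1-\rho_{k,k}(\mu/\lambda)\le k(1-\theta(\mu)^2)\le\delta$ eventually. So $\tau_{k,k,\delta}\le k\mu$, and the two bounds give $\tau_{k,k,\delta}=(1+o(1))(k\ln k)/\pi$. The statements about the gain now follow from (4). ∎

*Proof of Theorem IV.4.* Write $y=\pi\mu$ and $a=1-\theta(\mu)^2$. By (F3),
$$\ln(1/a)=y-\ln2+o(1)\qquad(\mu\to\infty). \tag{19}$$
The hypothesis $L/k\to\infty$ implies that $k=o(n_0)$ and $n_0=o(L)$. Note also that $(k-1)L=n_0^2\ln2$.

*Upper bound.* Put $n_1=\lceil n_0\rceil$ and $j=n_1-k+1$. Choose $\mu$ so that $\binom{n_1}{k-1}a^j=\delta/2$. Then $\mathbb P(\mathrm{Bin}(n_1,a)\ge j)\le\delta/2$. For this fixed $\mu$, Proposition III.3 shows that $HH'\to1-a$ in probability as $\lambda\to\infty$. We can therefore choose $\lambda_0(k,\delta)\ge\mu$ so that $\rho_{k,n_1}(\mu/\lambda)\ge1-\delta$ for all $\lambda\ge\lambda_0$.

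We have $\ln\binom{n_1}{k-1}\le(k-1)\ln\frac{en_1}{k-1}=o(n_0)$. So $\ln(1/a)=(L+o(n_0))/j\to\infty$. By (19),
$$\pi\tau_{k,n_1,\delta}\le n_1y=n_1(\ln2+o(1))+\Big(1+\frac{k-1}j\Big)(L+o(n_0))=L+(2+o(1))n_0\ln2. \tag{20}$$

*Lower bound.* Take any $n\ge k$, and now let $\mu=\lambda p_{k,n,\delta}$. A node that misses the first $n-k+1$ packets cannot decode. By Jensen's inequality,
$$\delta\ge\mathbb E\big[(1-HH')^{n-k+1}\big]\ge a^{\,n-k+1}. \tag{21}$$
Thus $n\ge k-1+L/\ln(1/a)$, and
$$\pi\tau_{k,n,\delta}=ny\theta^2\ge(k-1)y\theta^2+L\psi(\mu),\qquad\psi(\mu):=\frac{y\theta^2}{\ln(1/a)}. \tag{22}$$

The function $\varphi(u)=-u^{-1}\ln(1-u)$ is strictly increasing on $(0,1)$, with $\varphi(0+)=1$. We have $\psi=y/\varphi(\theta^2)$, and (F4) gives $\varphi(\theta^2)<\varphi(\theta)\le y$. So $\psi>1$ on $(\lambda_c,\infty)$. Also $\psi(\mu)\to\pi\lambda_c>2$ as $\mu\downarrow\lambda_c$. By continuity, $\psi$ is bounded away from $1$ on every bounded interval $(\lambda_c,\bar\mu]$. As $\mu\to\infty$, (19) gives $\psi=1+(\ln2+o(1))/y$.

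Consider any $n$ with $\tau_{k,n,\delta}\le\tau_{k,n_1,\delta}$. By (20) and (22), $\psi(\mu)\to1$, and hence $\mu\to\infty$, uniformly over such $n$. With $y_0=L/n_0$, inequality (22) becomes
$$\pi\tau_{k,n,\delta}\ge L+(1+o(1))\Big(\frac y{y_0}+\frac{y_0}y\Big)n_0\ln2.$$
Comparison with (20) proves (5), and forces $y=(1+o(1))y_0$. Therefore
$$n=\frac{\pi\tau_{k,n,\delta}}{y\theta^2}=(1+o(1))\frac L{y_0}=(1+o(1))n_0.$$
In particular, only finitely many $n$ do as well as $n_1$, so the infimum is attained.

*The two ends of the curve.* For $n=k$, (21) gives $a\le\delta$. Since $a\ge1-\theta\ge e^{-y}$, we get $y\ge L$, and so $\pi\tau_{k,k,\delta}\ge(1-\delta)kL$.

Finally, let $n\to\infty$ with the other parameters fixed. Along a subsequence on which $\mu$ stays away from $\lambda_c$, (1) gives $\tau_{k,n,\delta}\to\infty$. Along a subsequence on which $\mu\to\lambda_c$, (22) gives $\liminf\pi\tau_{k,n,\delta}\ge\pi\lambda_cL$. ∎
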